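# A Coding Theorem for the Stabilization of Generic Switched Homogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the exact trade-off between decay rate and data rate for nonlinear discrete-time switched homogeneous systems of any dimension, under two hypotheses. The modes act on directions by $C^r$ diffeomorphisms that are generic in the sense of Baire, and this action satisfies an open controllability condition called steerability. A list of switching sequences can enforce a decay rate only if the sets of directions that they contract cover the unit sphere, so the areas of these sets must add up to that of the sphere. We prove that this condition is also asymptotically sufficient. For the same systems, it follows that a linear value iteration yields the optimal decay rate. When that rate is not zero, ordinary value iteration either converges uniformly on the sphere or diverges at almost every state.

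**Index Terms**

Switched systems, Homogeneous systems, Stabilizability, Data-rate theorems, Dynamic programming

## I. INTRODUCTION

This paper identifies how fast a generic steerable switched homogeneous system can be driven to the origin, and how much information about the state is needed to do so. In particular, it characterizes, up to a marginal case, when the value function of such a system is finite.

Finiteness is the starting point of the dynamic programming approach. In [1], a bound of Rantzer [2] is used to show that value iteration converges uniformly once the value function is bounded on the unit sphere, and the quantized controllers of [3] are then nearly optimal. Boundedness is obtained in [1] by sampling an asymptotically controllable system quickly enough. What makes a discrete-time system stabilizable in the first place is left open.

Even for linear modes, this question is undecidable [4]. In [5], lower bounds on the optimal growth rate of a switched linear system are derived from an area count: the directions that the various switching sequences contract must cover the sphere. It is asked there whether iterating those particular bounds gives the true rate. Exact results for some systems with singular modes appear in [6].

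Volume counts also give lower bounds on the data rate needed for stabilization [7], [8]. For nonlinear systems, the matching upper bounds known to us concern equilibria or uniformly hyperbolic sets, with a continuum of input values [7], [9], [10].

We prove that the full area count is exact for both quantities at once (Theorem 1), with no hyperbolicity assumption on the trajectories being counted. We then express the optimal rate through a linear recursion (Theorem 2) and deduce a zero–one law for value iteration (Corollary 1). These results hold for a residual set of steerable $C^r$ dynamics on the sphere, $1\le r\le\infty$, and for all continuous radial gains. They make no claim about a prescribed system, or about thin subclasses such as linear systems. Section VI shows that genericity cannot be dropped. It also shows that, for generic orientation-preserving planar systems, steerability reduces to approximate controllability.

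The obstacle is that sets of large total area may overlap almost completely. We remove the overlaps by a backward induction, which passes trajectories through small randomly perturbed regions and deliberately keeps its target sets small. A final random perturbation turns a set of subexponentially small area into a cover of the sphere. That last step adapts the probabilistic method of Moreira and Yoccoz [11]. The principle that a weak separation of trajectories prevents losses from overlaps is due, for self-similar sets, to Hochman [12].

## II. SWITCHED HOMOGENEOUS SYSTEMS AND CODEBOOKS

### A. Notation and Assumptions

Let $S$ be the unit sphere of $\mathbb R^n$, $n\ge2$, and put $d=n-1$. We write $\mu$ for normalized area and $B(x,\rho)$ for an open ball in $S$. The system is

$$x(t+1)=f_{i(t)}(x(t)),\qquad f_i(\lambda x)=\lambda e^{c_i(x)}F_i(x)\quad(x\in S,\ \lambda\ge0),\tag{1}$$

where the input $i(t)$ lies in $Q=\{1,\dots,m\}$, $m\ge2$.

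*Assumption 1:* The gains $c_i$ are continuous, and the maps $F_i$ are $C^r$ diffeomorphisms of $S$, for a fixed $r\in\{1,2,\dots,\infty\}$.

The tuples $F=(F_1,\dots,F_m)$ form a Baire space $\mathcal F$ in the $C^r$ topology. A subset is *residual* if it contains a countable intersection of open dense sets. Whenever $F$ is perturbed, the gains are kept fixed. We use the following notation:

- A *word* $w=i_1\cdots i_N$ has length $|w|=N$, and $F_w=F_{i_N}\circ\cdots\circ F_{i_1}$. The map $f_w$ is defined likewise.
- The *path* of $w$ from $x$ consists of the $N+1$ successive directions $x,F_{i_1}(x),\dots,F_w(x)$.
- The *gain* of that path is $c_w(x)=\log\|f_w(x)\|$, the sum of the gains of its steps.

*Definition 1:* $F$ is **controllable** if, for every $x\in S$, the forward orbit $\{F_w(x)\}_w$ and the backward orbit $\{F_w^{-1}(x)\}_w$ are dense. It is **steerable** if, in addition, for every $y\in S$ there are words $u,v$ with

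$$\|DF_u(F_u^{-1}(y))\|<1,\qquad \|DF_v(y)^{-1}\|<1.\tag{2}$$

Thus each direction can be entered by a contracting word and left by an expanding one. The definition is unchanged if all the modes are inverted. Conditions of this kind are a standard source of robustly dense orbits [13].

*Proposition 1:* Let $F$ satisfy (2). There are $D$, $\gamma_1>0$, and a $C^1$ neighborhood of $F$ with the following property. For each $G$ in the neighborhood, each $y\in S$, and each $i\in Q$, there is a word $u$ of length at most $D$, ending in $i$, such that $G_u$ is $\frac12$-Lipschitz on $B(G_u^{-1}(y),\gamma_1)$. The same holds for the inverted modes. Moreover, steerability is a $C^1$-open condition.

*Proof:* By compactness, finitely many words give (2) with a uniform bound less than one. Chain enough of them into $F_i^{-1}(y)$ and append $i$. This gives a word arriving at $y$ with derivative of norm less than $1/3$. Compactness and continuity yield the first claim, and symmetry yields the second.

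Chaining $j$ of these words gives a word that maps some ball of radius $\gamma_1$ into $B(y,2^{-j}\gamma_1)$. Hence $G$ is steerable as soon as all its forward and backward orbits meet every ball of radius $\gamma_1$. By compactness, this is an open condition. ■

### B. Codebooks and the Area Bound

*Definition 2:* A **codebook** of length $N$ and gain $b$ is a set $W\subset Q^N$ such that $\min_{w\in W}c_w(x)\le b$ for all $x\in S$. A pair $(\alpha,R)$, $R\ge0$, is **achievable** if, for each $\epsilon>0$, there is a codebook of some length $N\ge1$ with gain $(\alpha+\epsilon)N$ and $|W|\le e^{(R+\epsilon)N}$.

A codebook defines a controller. Every $N$ steps, a sensor observes the direction of the state and transmits the index of a suitable word. This uses at most $R+\epsilon$ nats per step, and it keeps $\|x(t)\|/\|x(0)\|$ below a constant multiple of $e^{(\alpha+\epsilon)t}$. Conversely, the input sequences that any controller with such a bound generates on a long horizon form a codebook.

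With no constraint on the data rate, the optimal growth rate is

$$\sigma=\lim_{N\to\infty}\sigma_N=\inf_N\sigma_N,\qquad \sigma_N=\frac1N\max_{x\in S}\min_{|w|=N}c_w(x),$$

where the limit exists by subadditivity. The system is uniformly exponentially stabilizable exactly when $\sigma<0$.

For a set $W$ of words, define the *total area*

$$A(W,b)=\sum_{w\in W}\mu\{x\in S: c_w(x)\le b\}.$$

Each term involves a single open-loop input, and overlaps are ignored.

*Definition 3:* A pair $(\alpha,R)$, $R\ge0$, is **admissible** if, for each $\epsilon>0$, there are arbitrarily large $N$ and sets $W\subset Q^N$ with

$$|W|\le e^{(R+\epsilon)N},\qquad A(W,(\alpha+\epsilon)N)\ge e^{-\epsilon N}.$$

A codebook has total area at least one, and codebooks can be concatenated. Hence every achievable pair is admissible.

## III. PERTURBATIONS OF THE MODES

Fix a finite integer $s\ge1$. Take $s=r$ if $r$ is finite; otherwise $s$ is arbitrary. We perturb $F_i$ by composing it with $C^\infty$ diffeomorphisms that are $C^s$-close to the identity. The letter $C$ denotes positive constants that depend only on the unperturbed system and on $s$, and that may change from line to line.

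### A. Random Perturbations

*Proposition 2:* For small $\rho>0$ and any $X\subset S$, there is a random $C^\infty$ diffeomorphism $h$, determined by finitely many independent coefficients, with the following properties.

1. It is the identity outside the $\rho$-neighborhood of $X$, it moves points by at most $C\rho^2$, and $\|h-\mathrm{id}\|_{C^s}\le C\rho$.
2. To each $x\in X$ is assigned a coefficient, the *coefficient at $x$*, that affects $h$ only on $B(x,\rho/2)$. Given all the other coefficients, $h(y)$ has density at most $\rho^{-C}$ for each $y\in B(x,\rho/20)$.
3. Put $\eta=\rho^{s+1}$. If $x\in X$ and $K\subset B(x,2\eta)$ is Borel, then $\Pr(h(x)\in K)\ge\mu(K)/(C\eta^d)$.

We call $h$ a *$\rho$-noise on $X$*.

*Proof:* Take a maximal $\rho/40$-separated subset of $S$, and keep its points $z_j$ that lie within $\rho/40$ of $X$. Let $\chi_j:S\to[0,1]$ be smooth, equal to one on $B(z_j,\rho/10)$, and supported in $B(z_j,\rho/5)$, with derivatives of order $i\le s$ bounded by $C\rho^{-i}$. The supports have bounded overlap. Let the coefficients $a_j$ be independent and uniform in the ball of radius $10\eta$ of $\mathbb R^n$, and set

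$$h(x)=\frac{x+\sum_j\chi_j(x)a_j}{\|x+\sum_j\chi_j(x)a_j\|}.$$

Property 1 is immediate, and it makes $h$ a diffeomorphism. For property 2, assign to $x$ an index $j$ with $z_j$ within $\rho/40$ of $x$. Given the other coefficients, $h(y)$ is the radial projection of a uniform point in a ball of radius $10\eta$.

With probability at least $1/C$, the other terms at $x$ have a sum of norm at most $\eta$. That ball then contains the Euclidean ball of radius $9\eta$ about $x$, which gives property 3. ■

### B. Separation of Trajectories

A *reduced word* is a word in the letters $i$ and $i^{-1}$ in which no letter is adjacent to its inverse. The letter $i^{-1}$ acts by $F_i^{-1}$. The next result is proved in the appendix.

*Proposition 3:* For each $F\in\mathcal F$ there is an integer $p\ge2$ with the following property. For all large $\ell$, there are maps $G_i=F_i\circ\phi_i$, with $\|\phi_i-\mathrm{id}\|_{C^s}\le Ce^{-\ell^2}$, and a set $E$, with $\mu(E)\le e^{-\ell^2/2}$, such that for $x\notin E$ the points $G_v(x)$, with $v$ reduced and $|v|\le\ell$, are pairwise at least $e^{-\ell^p}$ apart.

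Call $F$ *free* if, for every $\ell$, some point has distinct images under all reduced words of length at most $\ell$. For each $\ell$ this condition is open, and it is dense by Proposition 3. Hence the free tuples are residual.

### C. Gates

We now find a region $Y$ that can be visited exactly once, at any prescribed place, in logarithmic time.

*Proposition 4:* Let $F$ be steerable and free. There are a ball $Y$, a finite family $\mathcal B$ of balls, and a $C^1$ neighborhood of $F$ in which every $G$ has the following properties.

1. For all $x\in S$ and $B\in\mathcal B$, there are words of length at most $C$ leading from $x$ into $B$, and from a point of $B$ to $x$.
2. For all $y\in Y$ and $0<\eta<1/2$, there are nonempty words $u,v$ of length at most $C\log(1/\eta)$, and balls $B^-,B^+\in\mathcal B$, such that
$$G_u(B^-)\subset B(y,\eta),\qquad G_v^{-1}(B^+)\subset B(y,\eta).$$
The paths of $u$ from $B^-$ avoid $Y$ before their final time. The paths of $v$ that end in $B^+$ avoid $Y$ after their initial time.

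We call $(u,v)$ a *gate of width $\eta$ at $y$*, with *entrance* $B^-$ and *exit* $B^+$.

*Proof:* Take $D$ and $\gamma_1$ from Proposition 1. By freeness, there is a ball $Y'=B(z,2\gamma_2)$ whose images under the reduced words of length at most $D$ are disjoint, for all $G$ near $F$. Put $Y=B(z,\gamma_2)$.

For any $y\in S$, at most one nonempty word $w$ over $Q$ with $|w|\le D$ satisfies $y\in G_w(Y')$. Apply Proposition 1 with $i$ different from the last letter of this word, if it exists. The resulting path into $y$ avoids $Y'$ before its final time, since otherwise its remaining letters would form a second such word.

Repeat this choice $j$ times, working backward. We obtain a word $u$ of length at most $jD$ whose path from some point $x$ to $y$ avoids $Y'$ before its final time. If $\gamma_0\le\min\{1,\gamma_1\}$ is a small enough constant, the paths from $B(x,\gamma_0)$ stay within $\gamma_2$ of this path and end within $2^{-j}$ of $y$. Take $j=\lceil\log_2(1/\eta)\rceil$. The same argument for the inverted modes gives $v$.

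Choose $\mathcal B$ so that every ball of radius $\gamma_0$ contains one of its members. This proves property 2. Property 1 follows from controllability and compactness, after shrinking the neighborhood. ■

## IV. THE CODING THEOREM

### A. Construction of a Codebook

The following proposition converts total area into a cover. It allows several families of words to be mixed, which will be needed in Section V.

*Proposition 5:* Let $F$ be steerable and free, and let the gains be Lipschitz. Fix $\epsilon\in(0,1)$, let $\ell$ be sufficiently large, and put $k=\ell^p$. Suppose that $W_1,\dots,W_k\subset Q^\ell$ and $b_1,\dots,b_k\in\mathbb R$ satisfy

$$\prod_{j=1}^kA(W_j,b_j)\ge e^{-\epsilon k\ell}.\tag{3}$$

Then there are maps $H_i=F_i\circ\psi_i$, with $\|\psi_i-\mathrm{id}\|_{C^s}\le1/\ell$, that have a codebook $W$ of length $N$ and gain $b$, where

$$k\ell\le N\le(1+C\epsilon)k\ell,\qquad b=\sum_jb_j+C\epsilon k\ell,\qquad |W|\le e^{C\epsilon k\ell}\prod_j|W_j|.$$

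*Proof:* Write $A_j=A(W_j,b_j)$, and order the families so that $A_1\le\cdots\le A_k$. The *mass* of a set of pairs $(x,w)$ is its measure for the product of $\mu$ and counting measure.

*Step 1: Separating the endpoints.* Take $G$ and $E$ from Proposition 3, and put $\delta=e^{-\ell^p}=e^{-k}$. If a word of length $\ell$ has gain at most $b_j$ from $x$ under $F$, then it has gain at most $b_j+1$ under $G$ from every point of $B(x,e^{-C\ell})$.

Let $P_j$ be the set of pairs $(x,w)$ with $x\notin E$, $w\in W_j$, and gain at most $b_j+1$ under $G$. Since $A_j>0$, its mass is at least

$$\max\{A_j,e^{-C\ell}\}-m^\ell e^{-\ell^2/2}\ge A_j/2.$$

*Step 2: Reserving sites.* Put $\tau=(k\ell)^{-3}$ and $\eta=\tau^{s+1}$. The ball $Y$ contains at least $1/(C\tau)$ disjoint balls of radius $3\tau$, which we call *sites*. Choose a gate for $G$ of width $\eta/2$ at the center of each. After discarding all but a fixed fraction of the sites, we may assume that the gates have a common entrance $B^-$ and a common exit $B^+$.

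By Proposition 4, the path of each pair in $P_j$ can be extended at both ends, by words of bounded length, so that it starts in $B^+$ and ends in $B^-$. Keep the pairs for which these two words take the value of largest mass, and replace them by the extended pairs. The new $P_j$ has mass at least $A_j/C$ and gains at most $b_j+C$. Its paths from any one point have $\delta/C$-separated endpoints.

Now choose $k+1$ sites uniformly at random. A given path has at most $2\ell$ points, so it meets a chosen site with probability at most $Ck\ell\tau$. By Markov's inequality, the probability that such paths carry more than half the mass of some $P_j$ is at most $Ck^2\ell\tau<1$.

We may therefore fix sites $B(y_j,3\tau)$, $0\le j\le k$, with gates $(u_j,v_j)$, and delete all pairs whose paths meet these sites. Each $P_j$ still has mass at least $A_j/C$. The gate words have length at most $C\log\ell$, so they distort distances and areas by factors of at most $\ell^C$.

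*Step 3: Backward induction.* Put $\rho=\delta^2$ and $\kappa=\rho^{C_1}$, where $C_1$ is a large constant. We construct Borel sets $K_j\subset B^+$ of area at most $\kappa$, and diffeomorphisms $h_j$ supported in site $j$. Start with any $K_0$ of area $\kappa$.

Given $K_{j-1}$, let $K'=G_{v_j}^{-1}(K_{j-1})\subset B(y_j,\eta/2)$. Let $h_j=h'\circ h''$, where $h'$ is a $\tau$-noise on $B(y_j,\eta)$ and $h''$ is an independent $\rho$-noise on the same ball. For $x\in B^+$, put

$$\Xi(x)=\{G_{wu_j}(x):(x,w)\in P_j\}\subset B(y_j,\eta/2).$$

Distinct words give points more than $\rho$ apart, and $|\Xi(x)|\le m^\ell$. For $\xi\in\Xi(x)$, let $E_\xi$ be the event $h_j(\xi)\in K'$. Conditioning on $h''$ and applying property 3 of Proposition 2 to $h'$ gives

$$\Pr(E_\xi)\ge\mu(K').$$

For $\xi'\ne\xi$, condition on $h'$ and on all coefficients of $h''$ except the one at $\xi'$. This determines $E_\xi$. Since $(h')^{-1}(K')$ has area at most $\ell^C\kappa$, property 2 gives

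$$\Pr(E_\xi\cap E_{\xi'})\le\rho^{-C}\kappa\,\Pr(E_\xi)\le\frac{\Pr(E_\xi)}{2m^\ell},$$

provided that $C_1$ is large enough. This is where the smallness of the target is used. By the Bonferroni inequality,

$$\Pr\Big(\bigcup_{\xi\in\Xi(x)}E_\xi\Big)\ge\tfrac12|\Xi(x)|\,\mu(K').$$

The integral of $|\Xi(x)|$ is the mass of $P_j$. Hence, for some realization of $h_j$, the set of $x$ for which $h_j(\Xi(x))$ meets $K'$ has area at least $\ell^{-C}A_j\mu(K_{j-1})$. Fix this realization, and choose a subset $K_j$ of that set with

$$\mu(K_j)=\min\{\kappa,\ \ell^{-C}A_j\mu(K_{j-1})\}.$$

Because the $A_j$ increase, the smallest of the products $\prod_{i>j}A_i$ is either the empty product or the full one. Thus (3) gives

$$\mu(K_k)\ge\kappa\,\ell^{-Ck}e^{-\epsilon k\ell}\ge e^{-\epsilon k\ell-Ck\log\ell}.\tag{4}$$

Let $G'_i=G_i\circ h_1\circ\cdots\circ h_k$. The paths in $P_j$ avoid all the sites, and a gate visits $Y$ only between its two words. Therefore, under $G'$, each point of $K_j$ is carried into $K_{j-1}$ by a word $wu_jv_j$, along a path that avoids site $0$.

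Put $K=G_{v_0}^{-1}(K_k)\subset B(y_0,\eta/2)$ and $\theta=e^{-2\epsilon k\ell}$. By (4), $\mu(K)\ge\theta$ for large $\ell$. Following $v_0$ by the words just found gives a set $W'$ of at most $\prod_j|W_j|$ words, with lengths between $k\ell$ and $k\ell+Ck\log\ell$. From each point of $K$, some word of $W'$ has gain at most $\sum_jb_j+Ck\log\ell$ under $G'$, and its path avoids site $0$ at all positive times.

Let $K^+$ be the $e^{-Ck\ell}$-neighborhood of $K$, with $C$ large. By Lipschitz continuity, the same statement holds from each point of $K^+$, with the gain increased by one and with site $0$ replaced by $B(y_0,2\tau)$.

*Step 4: Covering the sphere.* Put $\rho_*=\theta^4$ and $\eta_*=\rho_*^{s+1}$. By Fubini's theorem, the set of $y$ for which $K$ fills at least a fraction $\theta/2$ of $B(y,\eta_*)$ has area at least $\theta/2$. It therefore contains at least $\theta^{-3}/C$ points that are $4\rho_*$-separated.

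Among these, choose $J=\lceil\theta^{-2}\rceil$ points $z_1,\dots,z_J$ whose gates of width $\eta_*$ have a common entrance $B$. Let $u'_l$ be the first word of the gate at $z_l$. Place independent $\rho_*$-noises on the balls $B(z_l,\eta_*)$. Their supports are disjoint and lie in $B(y_0,\tau)$. Let $h_0$ be their composition.

For fixed $x\in B$, the $J$ events $h_0(G_{u'_l}(x))\in K$ are independent. By property 3 of Proposition 2, each has probability at least $\theta/C$. They all fail with probability at most

$$\exp(-J\theta/C)\le\exp\big(-e^{2\epsilon k\ell}/C\big).$$

The maps $h_0\circ G_{u'_l}$ have Lipschitz constants at most $e^{Ck\ell}$. A union bound over a sufficiently fine net of $B$, with at most $e^{Ck\ell}$ points, now gives a realization of $h_0$ such that every $x\in B$ satisfies $h_0(G_{u'_l}(x))\in K^+$ for some $l$.

Set $H_i=G'_i\circ h_0$. The total perturbation has $C^s$ size at most $C\tau\le1/\ell$. From any direction, apply under $H$ a word of bounded length leading into $B$, then a suitable $u'_l$, and then a suitable word of $W'$. The path of $u'_l$ is the same as under $G$, because it avoids $Y$ until it ends. The last word encounters $h_0$ only at its first step.

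Since $|u'_l|\le C\epsilon k\ell$, these words can be padded to a common length $N$ in the stated range, with the stated gain. There are at most $CJ|W'|$ of them. ■

### B. The Achievable Rates

We can now prove the main result.

*Theorem 1 (Coding theorem):* There is a residual set $\mathcal R\subset\mathcal F$ such that, for every steerable $F\in\mathcal R$ and all continuous gains, a pair $(\alpha,R)$ is achievable if and only if it is admissible.

*Proof:* Fix a countable family $\mathcal C$ of Lipschitz gain tuples that is uniformly dense among the continuous ones. For $c\in\mathcal C$ and rational $\alpha',R'$, let $\mathcal O(c,\alpha',R')$ be the set of $F$ that have a codebook of some length $N$, with gain less than $\alpha'N$ and at most $e^{R'N}$ words. This set is open, so its boundary is nowhere dense. Let $\mathcal R$ consist of the free tuples that lie on none of these boundaries. Then $\mathcal R$ is residual, and

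$$F\in\mathcal R\cap\overline{\mathcal O(c,\alpha',R')}\quad\Longrightarrow\quad F\in\mathcal O(c,\alpha',R').\tag{5}$$

Let $F\in\mathcal R$ be steerable, let $c\in\mathcal C$, and let $(\alpha,R)$ be admissible. Take rationals $\alpha'>\alpha$ and $R'>R$. For small $\epsilon$, Definition 3 supplies sets $W\subset Q^\ell$ with $\ell$ arbitrarily large.

Apply Proposition 5 with $W_j=W$ and $b_j=(\alpha+\epsilon)\ell$. If $\epsilon$ is small enough, the resulting tuples lie in $\mathcal O(c,\alpha',R')$. They converge to $F$ in $C^s$, and $s$ is arbitrary when $r=\infty$. By (5), $F\in\mathcal O(c,\alpha',R')$. Hence $(\alpha,R)$ is achievable.

A uniform change of size $\zeta$ in the gains changes $c_w/|w|$ by at most $\zeta$, so the conclusion extends to all continuous gains. The converse was noted after Definition 3. ■

## V. APPLICATION TO VALUE ITERATION

### A. A Linear Recursion for the Optimal Rate

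Replace the minimum in value iteration by a sum. For $q>0$ and $x\ne0$, let

$$U_q^0(x)=\|x\|^{-q},\qquad U_q^{N+1}(x)=\sum_{i\in Q}U_q^N(f_i(x)),$$

and define

$$Z_N(q)=\int_SU_q^N\,d\mu=\sum_{|w|=N}\int_Se^{-qc_w}\,d\mu,\qquad \beta_N=\sup_{q>0}\frac{-\log Z_N(q)}{qN}.$$

The last expression has the form of the classical formula for the minimal speed of a branching random walk [14].

*Theorem 2:* Let $F\in\mathcal R$ be steerable, and let the gains be continuous. Then:

1. $\sigma=\lim_{N\to\infty}\beta_N$.
2. $A(Q^N,\alpha N)$ decays exponentially if $\alpha<\sigma$, and is at least one for large $N$ if $\alpha>\sigma$.
3. For almost every $x\in S$, $\ \frac1N\min_{|w|=N}c_w(x)\to\sigma$.

*Proof:* Since $Z_N(q)\ge e^{-qN\sigma_N}$, we have $\beta_N\le\sigma_N$. Both $\sigma$ and $\beta_N$ are 1-Lipschitz in the gains. For claim 1, it therefore suffices to prove $\sigma\le\liminf_\ell\beta_\ell$ when $c\in\mathcal C$.

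Let $\Gamma$ be a positive integer bounding all $|c_i|$. For the $I=2\Gamma\ell+1$ integers $b\in[-\Gamma\ell,\Gamma\ell]$, write $a(b)=A(Q^\ell,b)$. For every $q>0$,

$$e^{-q\ell\beta_\ell}\le Z_\ell(q)\le\sum_ba(b)e^{-q(b-1)}.$$

So for every $q>0$, one of the points

$$\big(\ell\beta_\ell+1-b,\ \log(Ia(b))\big),\qquad a(b)>0,$$

has nonnegative inner product with $(q,1)$. By the separating hyperplane theorem, the convex hull of these points meets the closed positive quadrant. By Carathéodory's theorem, a convex combination of at most three of them lies in that quadrant.

Round its weights down to multiples of $1/k$, where $k=\ell^p$. Assign the remaining weight to $b=\Gamma\ell$, which maximizes $a(b)$. We obtain $b_1,\dots,b_k$ with

$$\prod_ja(b_j)\ge I^{-k},\qquad\sum_jb_j\le k(\ell\beta_\ell+1)+6\Gamma\ell.$$

For any $\epsilon>0$, condition (3) holds with $W_j=Q^\ell$ once $\ell$ is large. Proposition 5 and (5) then show that $\sigma<\alpha'$ for every rational $\alpha'>\liminf_\ell\beta_\ell$. This proves claim 1.

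Now let $\alpha<\alpha'<\sigma$. For large $N$, there is $q_N>0$ with $Z_N(q_N)\le e^{-q_NN\alpha'}$. Because $Z_N(q)\ge m^Ne^{-q\Gamma N}$, we have $q_N\ge(\log m)/(\Gamma-\alpha')$. By Markov's inequality,

$$A(Q^N,\alpha N)\le e^{q_N\alpha N}Z_N(q_N)\le e^{-q_N(\alpha'-\alpha)N}.$$

For $\alpha>\sigma$ and large $N$, the set $Q^N$ is a codebook of gain $\alpha N$. This proves claim 2. Claim 3 follows from the Borel–Cantelli lemma and $\sigma_N\to\sigma$. ■

*Remark 1:* The number $m^{-N}A(Q^N,\alpha N)$ is the probability that uniformly random switching, from a random direction, attains the rate $\alpha$. For these systems, feedback can thus guarantee from every state exactly those rates that blind switching attains with probability of exponential order at least $m^{-N}$.

### B. A Zero–One Law

As in [1], consider the incremental cost $L(x,i,j)=\lambda_{ij}\|x\|^2$ with $\lambda_{ij}>0$, which allows homogeneous switching costs. Let $V_i^*$ be the infinite-horizon value function with initial mode $i$. Value iteration is

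$$V_i^0=0,\qquad V_i^{N+1}(x)=\min_j\{V_j^N(f_i(x))+L(x,i,j)\}.$$

*Corollary 1:* Under the hypotheses of Theorem 2, let $\beta=\lim_N\beta_N$. If $\beta<0$, then $V_i^*$ is finite and continuous, and $V_i^N\to V_i^*$ uniformly on $S$. If $\beta>0$, then at almost every state $V_i^N$ grows exponentially and $V_i^*$ is infinite.

*Proof:* If $\beta<0$, there is a codebook of negative gain, and repeating it bounds $V_i^*$ on $S$ by a geometric series. By [1, Corollary 1 and Proposition 6], this boundedness implies uniform convergence and continuity.

If $\beta>0$, combine claim 3 of Theorem 2 with the bound

$$V_i^{N+1}(x)\ge\Big(\min_{j,l}\lambda_{jl}\Big)\min_{|w|=N}\|f_w(x)\|^2.\qquad■$$

## VI. EXAMPLES

### A. Sampled Systems

Consider continuous-time homogeneous modes $g_i$ of degrees $d_i$, smooth away from the origin. Let $X_i$ be the tangential component of $g_i$ on $S$. For small $T_0$, the sampling period $T_0\|x\|^{1-d_i}$ of [1], [3] produces a system of the form (1).

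*Proposition 6:* Suppose that any direction can be driven to any other by switching among the $X_i$. Suppose also that some $X_i$ has a hyperbolic sink and some $X_j$ has a hyperbolic source. Then the sampled system is steerable for all small $T_0$.

*Proof:* Waiting at the sink and then driving it to $y$ gives a composition of flows that arrives at $y$ and is contracting, if the wait is long enough. Driving $y$ to the source and waiting there gives an expanding one. By compactness, finitely many such compositions satisfy (2).

Add finitely many more, so that all forward and backward orbits meet every ball of radius $\gamma_1$. The resulting family is steerable, by the proof of Proposition 1. Since $F_i=\mathrm{id}+T_0X_i+O(T_0^2)$ in $C^1$, each member of the family is a $C^1$ limit of sampled words as $T_0\to0$. Openness completes the proof. ■

The hypotheses hold, for example, for the rotations in the coordinate planes together with a diagonal linear mode with distinct eigenvalues. Steerable systems therefore fill nonempty open sets in every dimension. Genericity in Theorem 1 refers to the discrete-time maps, not to the vector fields.

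### B. Planar Systems

In the plane, condition (2) is generically redundant. The rotation-number argument below is in the spirit of [15].

*Proposition 7:* Let $n=2$. In a residual set of orientation-preserving tuples, every controllable tuple is steerable.

*Proof:* On an open dense set of tuples, $F_1$ has hyperbolic attracting and repelling periodic points [16]. The boundary of the open set of steerable tuples is nowhere dense. It therefore suffices to approximate a controllable $F$ with such periodic points by steerable tuples.

Take a probability measure $\nu$ with $\nu(\cdot)=\frac1m\sum_i\nu(F_i(\cdot))$. Its support is invariant under the inverted modes, so it is the whole circle. Lift everything to the line, and put $F_i^\omega=F_i+\omega$ for a small $\omega>0$.

Follow one word from one point under both $F$ and $F^\omega$, and let $I$ be the half-open interval between the two trajectories. At each step choose $i$ with $\nu(F_i(I))\ge\nu(I)$. Then $\nu(I)$ increases at each step by at least $\inf_y\nu([y,y+\omega))>0$. For some word $w$, the trajectories therefore end more than three turns apart, so $F_w$ and $F_w^\omega$ have different rotation numbers.

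The same is true for a close $C^\infty$ approximation $G$ of $F$. Thus $G_w^{\omega'}$ has a Diophantine rotation number for some $\omega'\in(0,\omega)$. By the Herman–Yoccoz theorem [17], it is smoothly conjugate to an irrational rotation. Its forward and backward orbits are then dense, and the derivatives of all its powers are bounded above and below.

For small $\omega$, suitable powers of $G_1^{\omega'}$ contract or expand as strongly as we wish on small arcs. Composing them with powers of $G_w^{\omega'}$ gives (2) at every point. Hence $G^{\omega'}$ is steerable. ■

### C. Repeated Modes

Theorem 1 fails without genericity. Take a smooth steerable system with $m$ modes in which some $F_i$ fixes a point $z$ with Jacobian greater than $m$. Such a mode can be adjoined to any steerable system. Choose the gains so that $e^{-nc_j}$ is the Jacobian of $F_j$. Then $Z_N(n)=m^N$, and so $\sigma\ge-(\log m)/n>c_i(z)$.

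Now list every mode $J$ times. This does not change $\sigma$. However, there are now $J^N$ words with gain at most $Nc_i(z)+1$ on $B(z,e^{-CN})$. For large $J$, the pair $(c_i(z),\log(mJ))$ is admissible but not achievable.

## VII. CONCLUSIONS AND FUTURE WORK

For generic steerable switched homogeneous systems, lack of area is the only obstruction to attaining a given decay rate at a given data rate. The optimal decay rate is consequently determined by a linear recursion. Outside the marginal case, the value function is finite everywhere or infinite almost everywhere.

The proof gives no rate of convergence for $\beta_N$, so it does not provide a finite test for stabilizability. It also remains to be seen whether Baire genericity can be replaced by a notion of full measure, and whether controllability alone suffices when $n\ge3$.

## APPENDIX: SEPARATION OF TRAJECTORIES

*Proof of Proposition 3:* For a tuple $G$, let $E(G,D,\rho)$ be the set of $x$ such that $G_v(x)$ is within $\rho$ of $x$ for some nonempty reduced word with $|v|\le D$. Start with $G=F$, $D=0$, and $\rho=e^{-\ell^2}$, for which this set is empty.

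We describe one stage, which replaces $D<2\ell$ by $D'=\max\{D+1,2D-1\}$. Let $G_i'=G_i\circ h_i$, where the $h_i$ are independent $\rho$-noises on $S$. Put $\rho'=\rho^{C_2}$, where $C_2$ is a large constant.

Discard the points that some reduced word of length at most $D'$ maps, under $G$, into $E(G,D,\rho)$. Their area is at most $e^{C\ell}\mu(E(G,D,\rho))$. Fix a remaining point $x$ and a nonempty reduced word $v$ with $|v|\le D'$. Let $x_0,\dots,x_{|v|}$ be its path under $G$.

A step with letter $i$ or $i^{-1}$ joins some point $\xi$ to $G_i(\xi)$, in one direction or the other. Call $\xi$ the *base* of the step. Let step $\lceil|v|/2\rceil$ have mode $i$ and base $x_t$.

Any other step of mode $i$ has a base $x_{t'}$ with $t'\ne t$, because $v$ is reduced. Moreover, $|t-t'|\le D$. This follows from $|v|\le2D-1$ when $D\ge2$, and is checked directly when $D\le1$. Since $x_t\notin E(G,D,\rho)$, all these bases are more than $\rho$ away from $x_t$.

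The path under $G'$ stays within $e^{C\ell}\rho^2<\rho/100$ of the path under $G$. Hence the coefficient $a$ of $h_i$ at $x_t$ is encountered only at the selected step. Conditioning on all other coefficients, we can write

$$G'_v(x)=\Phi\big(h_i^{\pm1}(y)\big),$$

where the point $y$ and the diffeomorphism $\Phi$ are computed with $a=0$.

Suppose that $G'_v(x)$ is within $\rho'$ of $x$. Then $y$ and $\Phi^{-1}(x)$ both lie in $B(x_t,\rho/20)$, and $h_i$ maps one of them to within $e^{C\ell}\rho'$ of the other. By Proposition 2, this has probability at most $\rho^{-C}\rho'$.

Sum over the at most $e^{C\ell}$ words, and integrate over $x$. If $C_2$ is large enough, some realization of the noises satisfies

$$\mu(E(G',D',\rho'))\le e^{C\ell}\mu(E(G,D,\rho))+\rho.$$

After $O(\log\ell)$ stages we have $D\ge2\ell$. The exceptional area is then at most $e^{C\ell\log\ell-\ell^2}\le e^{-\ell^2/2}$. The final $\rho$ is at least $\exp(-\ell^C)$, and the sizes of the perturbations sum to at most $Ce^{-\ell^2}$.

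Finally, let $v,v'$ be distinct reduced words of length at most $\ell$. The map $G_{v'}^{-1}\circ G_v$ is represented by a nonempty reduced word of length at most $2\ell$. Outside the exceptional set, $G_v(x)$ and $G_{v'}(x)$ are therefore at least $e^{-C\ell}\rho\ge e^{-\ell^p}$ apart, for a suitable $p$. ■

## REFERENCES

[1] M. Rinehart, M. Dahleh, and I. Kolmanovsky, "Value iteration and optimal control of (switched) homogeneous systems," manuscript.

[2] A. Rantzer, "Relaxed dynamic programming in switching systems," *IEE Proc. Control Theory Appl.*, vol. 153, pp. 567–574, 2006.

[3] S. E. Tuna, "Optimal regulation of homogeneous systems," *Automatica*, vol. 41, 2005.

[4] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, pp. 1179–1198, 2017.

[5] C. P. Dettmann, R. M. Jungers, and P. Mason, "Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems," arXiv:2002.10369, 2020.

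[6] C. P. Dettmann and C. Zhang, "Stabilizability and lower spectral radius for linear switched systems with singular matrices," arXiv:2509.17799, 2025.

[7] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] F. Colonius, "Minimal bit rates and entropy for exponential stabilization," *SIAM J. Control Optim.*, vol. 50, 2012.

[9] A. Da Silva and C. Kawan, "Invariance entropy of hyperbolic control sets," *Discrete Contin. Dyn. Syst.*, vol. 36, 2016.

[10] C. Kawan, "Control of chaos with minimal information transfer," arXiv:2003.06935, 2020.

[11] C. G. Moreira and J.-C. Yoccoz, "Stable intersections of regular Cantor sets with large Hausdorff dimensions," *Ann. of Math.*, vol. 154, 2001.

[12] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

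[13] A. J. Homburg and M. Nassiri, "Robust minimality of iterated function systems with two generators," *Ergodic Theory Dynam. Systems*, vol. 34, 2014.

[14] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Adv. Appl. Probab.*, vol. 8, 1976.

[15] V. Kleptsyn, Y. Kudryashov, and A. Okunev, "Classification of generic semigroup actions of circle diffeomorphisms," preprint, 2018.

[16] W. de Melo and S. van Strien, *One-Dimensional Dynamics*. Berlin: Springer, 1993.

[17] J.-C. Yoccoz, "Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne," *Ann. Sci. École Norm. Sup.*, vol. 17, 1984.
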